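# The Limits of Infinite Supply: Tight Cutoffs and Thread Joins for CAS-Free Environments under Release-Acquire

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two limits of parameterized verification under the release-acquire (RA) semantics. Godbole, Krishna and Meyer proved that safety is PSPACE-complete for arbitrarily many identical finite-state threads without compare-and-swap (CAS). Their argument clones threads on demand and then abandons the clones. We determine how many threads are needed, and what happens when they cannot be abandoned.

If such a program has $n$ local states and $k$ shared variables and is unsafe for some number of threads, then it is unsafe for $n\binom{k}{\lfloor k/2\rfloor}$ threads. We construct loop-free programs that need $(n-O(k^2))\binom{k}{\lfloor k/2\rfloor}$ threads. Both bounds extend to systems with loop-free distinguished threads, where they match under a parity condition. For CAS-free programs with loops and every sufficiently large fixed $k$, the cutoff is also the border of decidability. Safety for a given number of threads is decidable from the cutoff on, and undecidable if the cutoff is lowered by any unbounded computable function of $n$.

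Finally, suppose an error counts only after all threads have been joined. For identical CAS-free threads, parameterized safety then becomes EXPTIME-complete. Hardness holds for loop-free programs that only ever store the value 1.

## 1 Introduction

Release-acquire (RA) is the fragment of the C++11 memory model in which every store releases and every load acquires. Verifying a fixed number of finite-state threads under RA is undecidable. Abdulla et al. [1] proved this using CAS, and Conrado and Pavlogiannis [5] recently proved it for loads and stores alone. Yet Godbole, Krishna and Meyer [8] showed that for an *arbitrary* number of identical CAS-free threads, the problem is only PSPACE-complete.

The difference comes from their Infinite Supply Lemma. When a message is needed again, a clone of its writer repeats the writer's computation and stores a new copy. The lemma uses two freedoms. There is always another thread to serve as a clone, and the clone never has to move again. We ask how far the results of [8] extend when either freedom is restricted.

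**Problem Statement.** A parameterized system $\mathsf{env}\parallel\mathsf{dis}_1\parallel\dots\parallel\mathsf{dis}_p$ has fixed distinguished threads and arbitrarily many environment threads running one program. An *instance* fixes the number of environment threads. As in [8], $\mathsf{nocas}$ forbids CAS and $\mathsf{acyc}$ forbids loops. Our environments are always CAS-free. We write $n$ for the number of local states of an environment thread and $k$ for the number of shared variables.

> *Cutoff.* If some instance reaches an error, how many environment threads can the smallest such instance have?
>
> *Safety with Join.* Does some instance have a run in which all threads terminate and one of them reports an error?

**Justifying the Questions.** The cutoff says for which thread counts the parameterized answer is exact. Below it, a reported error may be spurious. The second question concerns programs that start a pool of workers, wait for all of them, and then check the result. A run that leaves a clone blocked never reaches this check.

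**Contributions.** Let $W_k=\binom{k}{\lfloor k/2\rfloor}$.

**A Tight Cutoff.** For $\mathsf{env}(\mathsf{nocas})$ the cutoff is at most $nW_k$ (Section 3). Already for $\mathsf{env}(\mathsf{nocas},\mathsf{acyc})$ it is at least $(n-O(k^2))W_k$ (Section 4). Hence it is $(1-o(1))\,nW_k$ when $n/k^2\to\infty$.

We prove both bounds in the presence of loop-free distinguished threads, which may use CAS. The role of $W_k$ is then played by the width of the lattice of abstract views introduced in [8]. The bounds match if these threads never write, or if $k+2T$ is not divisible by 4, where $T$ is their total budget of writes.

**The Border of Decidability.** For $\mathsf{env}(\mathsf{nocas})$, safety of a given instance with $N\ge nW_k$ threads is in PSPACE. For every large enough fixed $k$ and every unbounded computable $g$, it is undecidable on instances with $N\ge nW_k-g(n)$ (Section 5). The undecidability is inherited from [5] by padding. Our lower bound is what locates the threshold.

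**Joining the Threads.** Safety with Join is EXPTIME-complete for $\mathsf{env}(\mathsf{nocas})$ (Section 6). Hardness holds in the loop-free fragment PureRA, for which [8] proves PSPACE-hardness of ordinary safety. So the PSPACE bound does not extend to joins unless PSPACE = EXPTIME.

**Related Work.**

*Release-acquire.* The closest work is [8]. It bounds the number of essential environment threads by $(|\mathsf{Dom}|\,k)^{|\mathsf{Dom}|\,k}$, where $\mathsf{Dom}$ is the data domain. That bound counts threads of a simplified semantics, before clones are added. The conference version [10] also derives a thread bound from dependency graphs. We count actual RA threads, and the only exponential in our bound for $\mathsf{env}(\mathsf{nocas})$ is $W_k$.

We take three ideas from [8]: the timestamp abstraction, the encoding of bits in views, and the use of a tree of checking threads. The last of these already involves $2^{\Omega(k)}$ threads there.

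*Other parameterized systems.* Cloning arguments for sequentially consistent memory appear as the copycat lemma of Esparza, Ganty and Majumdar [6]. Bertrand, Bouyer and Majumdar [2] prove tight linear cutoffs for reconfigurable broadcast networks.

The requirement that all processes finish is known as the target or synchronization problem. It is polynomial for reconfigurable broadcast networks [7] and NP-complete for sequentially consistent registers [11]. Our algorithm borrows the alternation of forward and backward pruning from these works. Under RA it needs an additional condition on the order of timestamps.

## 2 The Release-Acquire Semantics

### 2.1 Program Syntax

The shared variables are $x_1,\dots,x_k$, with $k\ge1$. They range over a finite domain and initially hold 0. A *program* is a finite automaton whose transitions carry the instructions

$$\mathsf{skip},\qquad \mathsf{load}(x,d),\qquad \mathsf{store}(x,d),\qquad \mathsf{cas}(x,d,d').$$

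The instruction $\mathsf{load}(x,d)$ is a load that must return $d$. Register contents are part of the state. There is an initial state $q_0$, and an error state $\bot$ without outgoing transitions.

### 2.2 Runs

We use the operational semantics of [1, 8]. It agrees with the axiomatic one used in [5]; see [9].

A *view* maps variables to timestamps. A *message* is a triple $(x,d,U)$ of a variable, a value and a view, and its timestamp is $U(x)$. Initially all views are zero, and the memory holds one message of value 0 per variable. A thread with view $V$ executes instructions as follows.

- **Store.** For $\mathsf{store}(x,d)$, it picks a timestamp $t>V(x)$ that is unused on $x$. Its view becomes $V[x\mapsto t]$, and it adds a message with this view.
- **Load.** For $\mathsf{load}(x,d)$, it picks a message $(x,d,U)$ with $U(x)\ge V(x)$. Its view becomes the pointwise maximum of $V$ and $U$.
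- **CAS.** For $\mathsf{cas}(x,d,d')$, it atomically loads $d$ at some timestamp $t$ and stores $d'$ at $t+1$, which must be unused.

An instance is *unsafe* if some thread can reach $\bot$. For a system $\mathcal S$, let $\mu(\mathcal S)$ be the least number of environment threads in an unsafe instance, or $\infty$ if there is none. Larger instances are unsafe too, since additional threads may stay idle.

When constructing runs we use nonnegative rational timestamps. For a CAS we then require that no message of the whole run lies strictly between its two messages. Numbering the messages of each variable in increasing order restores integer timestamps.

**Lemma 1 (Persistence).** *Suppose an unused environment thread, running alone from a given memory, can reach state $q$ with a view at most $B$. Then it can do so from every finite larger memory, with store timestamps arbitrarily close to the original ones.*

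*Proof.* Move each of its stores down slightly. Avoid the new timestamps, and preserve the order among its own stores and the timestamps of the old memory. All comparisons in the run are unchanged, and no view increases. ∎

### 2.3 Abstracting the Timestamps

Fix a run. Call the initial messages and the messages of distinguished threads *anchors*. Number the anchors of each variable $0,1,2,\dots$ by increasing timestamp. *Slot* $j$ consists of the timestamps strictly between anchors $j$ and $j+1$, or above anchor $j$ if it is the last.

Anchor $j$ has *abstract timestamp* $2j$, and slot $j$ has abstract timestamp $2j+1$. These are $j$ and $j^+$ in [8]. The abstraction is monotone and extends pointwise to views.

If the distinguished threads write $x_i$ at most $T_i$ times, all abstract views lie in

$$L=\prod_{i=1}^k\{0,\dots,h_i\},\qquad h_i=2T_i+1.$$

The *rank* of a vector is the sum of its entries. Let $L_r$ be the set of vectors of rank $r$, let $H=\sum_i h_i$, and put

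$$W=|L_{\lfloor H/2\rfloor}|=|L_{\lceil H/2\rceil}|.$$

De Bruijn, Tengbergen and Kruyswijk [3] proved that every antichain in $L$ has at most $W$ elements. If all $T_i$ are 0, then $W=W_k$, and this is Sperner's theorem. In that case an abstract view is just the *support* of the view, the set of variables with a nonzero timestamp.

## 3 Safety Verification with Few Threads

**Theorem 2.** *Let $\mathcal S$ have a CAS-free environment program with $n$ states. Suppose that in every run the distinguished threads together perform at most $T_i$ writes to $x_i$ and at most $R$ reads, where a CAS counts as both. If $\mu(\mathcal S)<\infty$, then*
$$\mu(\mathcal S)\le nW+R.$$
*In particular, $\mu(\mathcal S)\le nW_k$ for every unsafe system in $\mathsf{env}(\mathsf{nocas})$.*

The proof has two steps. We first sort a run so that few of its environment steps achieve anything new. We then replay the run, spending at most one thread on each such step.

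### 3.1 Sorting the Run

Let $\rho$ be a run with $J$ steps that reaches $\bot$. Sort its steps by the rank of the executing thread's abstract view after the step. Keep the original order among steps of equal rank.

The result is again a run. Views only grow, so each thread's steps stay in order. A reader's view dominates that of the message it reads, so every message is written before it is read. All timestamps are unchanged. We therefore assume that $\rho$ is sorted.

Consider an environment step that ends in state $q$ with abstract view $v$. Call it *new* if $q\ne q_0$ and no earlier environment step ends in $q$ with an abstract view at most $v$.

**Lemma 3.** *There are at most $(n-1)W$ new steps.*

*Proof.* Take two new steps that end in the same state, the earlier with abstract view $u$ and the later with $v$. The definition excludes $u\le v$. Sorting excludes $v<u$. So the views belonging to each state form an antichain. ∎

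### 3.2 Replaying the Run: Proof of Theorem 2

In the new run, anchor $j$ has timestamp $j$. For $0\le t\le J$ define

$$\gamma_t(2j)=j,\qquad \gamma_t(2j+1)=j+\frac{t}{2J+2},$$

and extend $\gamma_t$ pointwise to abstract views. It is monotone in its argument and in $t$.

*Window* $t$ of slot $j$ is the open interval from $\gamma_{t-1}(2j+1)$ to $\gamma_t(2j+1)$. A timestamp on $x$ is *low* if it lies in $(j,j+\frac12)$ and slot $j$ of $x$ contains a message in $\rho$.

A pair $(q,B)$ is *available* if an unused environment thread, running alone and storing only at low timestamps, can reach $q$ with a view at most $B$. By Lemma 1, available pairs remain available as the memory grows.

We build the new run in stages $t=1,\dots,J$. After stage $t$ the following hold.

1. Every distinguished thread has executed its part of the first $t$ steps of $\rho$. Its view, and the view of each anchor written so far, is at most $\gamma_t$ of the corresponding abstract view in $\rho$.
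2. If an environment thread has been in state $q$ with abstract view $v$ during the first $t$ steps of $\rho$, then $(q,\gamma_t(v))$ is available.

Both hold for $t=0$. If step $t$ is an environment step that is not new, both are preserved without doing anything.

Otherwise, let step $t$ change the abstract view from $u$ to $v$. We show that a thread in its source state with a view at most $\gamma_{t-1}(u)$ can take it and end with a view at most $\gamma_t(v)$. For a distinguished thread we execute the step. For an environment thread we only record that it is possible, which establishes invariant 2.

A $\mathsf{skip}$ is immediate. Let the step access $x$.

- **Store of anchor $j$.** Here $u(x)<2j$, so the thread's view on $x$ is below $j$. It stores at timestamp $j$.
- **Environment store into slot $j$.** Here $u(x)\le 2j+1$. Any unused timestamp in window $t$ of that slot works, and it is low.
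- **Load or CAS reading anchor $j$.** Here $u(x)\le 2j$, so the anchor is readable. Invariant 1 bounds its view. A CAS writes anchor $j+1$.
- **Load of an environment message.** Let the message have abstract view $w\le v$, with $w(x)=2j+1\ge u(x)$. In $\rho$ it was stored earlier, from some state $q$ with an abstract view at most $w$. By invariant 2, we can run an unused thread to $q$ with a view at most $\gamma_{t-1}(w)$. This thread, the *provider*, performs the store in window $t$ of slot $j$ and stops. Its message is readable and has a view at most $\gamma_t(w)\le\gamma_t(v)$.
- **CAS reading an environment message in slot $j$.** We add a provider in the same way, but let it store at $j+\frac34$. The CAS writes anchor $j+1$. Its resulting view is $j+1$ on $x$ and at most $\gamma_t(v)$ elsewhere.

It remains to check that nothing separates the two messages of a CAS. If a CAS reads anchor $j$, then slot $j$ is empty in $\rho$, and we never store there. If it reads from slot $j$, it is the only CAS to do so, because it writes anchor $j+1$. All other messages in that slot are low, so none lies between $j+\frac34$ and $j+1$.

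If a distinguished thread reaches $\bot$ in $\rho$, it does so in the new run. Otherwise invariant 2 lets one more environment thread reach $\bot$. We added at most one provider per new step and one per read of a distinguished thread. By Lemma 3, the total is at most $(n-1)W+R+1\le nW+R$. ∎

## 4 Limits of Infinite Supply I: A Matching Lower Bound

Theorem 2 allows one thread for each state and each element of an antichain. We now force almost all of these threads to exist. The program has a chain of relays, each costing one state. A small checker insists that every vector of one rank travel through the whole chain. No relay thread can carry two of these vectors, since combining them would raise the rank.

### 4.1 Infrastructure

Fix $T_1,\dots,T_k$. Call a rank $r\le H$ *proper* if every vector in $L_r$ has an odd entry. Every odd rank is proper. If all $T_i$ are 0, every positive rank is proper. Fix a proper rank $r$ and an integer $m\ge0$.

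**Distinguished threads.** For each $i$ with $T_i>0$, one distinguished thread stores $1,\dots,T_i$ to $x_i$, in this order. The environment stores only fresh, non-numerical values. Thus $\mathsf{load}(x_i,j)$ can only read anchor $j$, whose view is zero on all other variables.

**Setting and testing a coordinate.** Let $\bullet$ be a fresh value. For $0\le a\le h_i$ we define two macros.

| | $\mathsf{raise}_i(a)$ | $\mathsf{test}_i(a)$ |
|---|---|---|
| $a=2j$ | $\mathsf{load}(x_i,j)$ | $\mathsf{load}(x_i,j)$ |
| $a=2j+1<h_i$ | $\mathsf{load}(x_i,j);\ \mathsf{store}(x_i,\bullet)$ | $\mathsf{store}(x_i,\bullet);\ \mathsf{load}(x_i,j+1)$ |
| $a=h_i$ | $\mathsf{load}(x_i,T_i);\ \mathsf{store}(x_i,\bullet)$ | $\mathsf{skip}$ |

Both macros affect only coordinate $i$ of the abstract view.

- After $\mathsf{raise}_i(a)$ this coordinate is at least $a$. Starting from 0, it can be made exactly $a$.
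- The macro $\mathsf{test}_i(a)$ can complete only if the coordinate was at most $a$. If it was exactly $a$ and all anchors are present, the test can complete and leaves it at most $a+1$.

### 4.2 The Construction

Call a pair $(i,c)$ *admissible* if
$$0\le i\le k,\qquad 0\le c\le r,\qquad r-c\le h_{i+1}+\dots+h_k.$$
We use fresh values $\tau_0,\dots,\tau_m$, and a fresh value $\langle i,c\rangle$ for each admissible pair with $i<k$. The only admissible pair with $i=k$ is $(k,r)$, and we set $\langle k,r\rangle=\tau_m$.

To *send* a value means to store it to a nondeterministically chosen variable. To *receive* it means to load it from a nondeterministically chosen variable. An environment thread chooses one of the following gadgets, executes it, and stops.

- **Generator.** Choose $(a_1,\dots,a_k)\in L_r$ one entry at a time, executing $\mathsf{raise}_1(a_1);\dots;\mathsf{raise}_k(a_k)$. Then send $\tau_0$.
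- **Relay $j$,** for $1\le j\le m$. Receive $\tau_{j-1}$, then send $\tau_j$.
- **Collector $(i-1,c)$,** for admissible $(i-1,c)$ with $1\le i\le k$. Go in increasing order through all $a\in\{0,\dots,h_i\}$ for which $(i,c+a)$ is admissible. For each, receive $\langle i,c+a\rangle$ and execute $\mathsf{test}_i(a)$. Finally send $\langle i-1,c\rangle$.

Every collector has at least one such $a$. Collector $(0,0)$ ends in $\bot$. Call this system $\mathcal B_m$.

The generator remembers only its position and the partial sum, so it has $O(kH)$ states. There are at most $H+1$ collectors for each $i$, with $O(h_i)$ states each. A relay needs one state between the common initial state and a common end state. Hence the environment program has $m+n_0$ states, where $n_0=O(H^2)$ does not depend on $m$.

**Lemma 4.** $(m+1)\,|L_r|\le\mu(\mathcal B_m)<\infty$.

A middle rank is proper if all $T_i$ are 0. It is also proper if $4\nmid H$, since then $\lfloor H/2\rfloor$ or $\lceil H/2\rceil$ is odd. The lemma therefore gives the main lower bound.

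**Theorem 5.** *There is an absolute constant $C$ with the following property. Suppose all $T_i$ are 0, or $4\nmid H$. For every $n\ge CH^2$ there is an unsafe, loop-free, CAS-free system $\mathcal S$ with $n$ environment states and*
$$\mu(\mathcal S)\ge(n-CH^2)\,W.$$
*Its distinguished threads perform $T_i$ stores to $x_i$ and no reads. In particular, for $n\ge Ck^2$ some unsafe system in $\mathsf{env}(\mathsf{nocas},\mathsf{acyc})$ needs at least $(n-Ck^2)W_k$ threads.*

### 4.3 Correctness of the Construction: Proof of Lemma 4

We begin with two statements about arbitrary runs of $\mathcal B_m$.

**Lemma 6.** *Every message with a value $\tau_j$ has an abstract view of rank at least $r$. If some $\tau_m$-message has abstract view $v\in L_r$, then for every $j\le m$ some $\tau_j$-message has abstract view $v$.*

*Proof.* The generator reaches rank at least $r$, and a relay's output view dominates its input view. If the output has rank exactly $r$, the input has the same abstract view. Induction along the relays gives both claims. ∎

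**Lemma 7.** *Let a message with value $\langle i,c\rangle$ have abstract view $u$. Then $u_1+\dots+u_i\ge c$. If equality holds, every $v\in L_r$ that agrees with $u$ on coordinates $1,\dots,i$ is the abstract view of a $\tau_m$-message.*

*Proof.* We use downward induction on $i$. The case $i=k$ follows from Lemma 6.

Consider a message $\langle i-1,c\rangle$ with abstract view $u$. Let $u^a$ be the abstract view of the message $\langle i,c+a\rangle$ that its collector received. Then $u^a\le u$, and the subsequent test gives $u^a_i\le a$. By induction,

$$\sum_{j<i}u_j\;\ge\;\sum_{j<i}u^a_j\;\ge\;c+a-u^a_i\;\ge\;c.$$

This proves the inequality. If the left side equals $c$, all three inequalities are equalities, for every $a$. Then $u^a$ agrees with $u$ below $i$, satisfies $u^a_i=a$, and attains equality in the induction hypothesis.

Now let $v\in L_r$ agree with $u$ below $i$. The pair $(i,c+v_i)$ is admissible, so the induction hypothesis applies to $u^{v_i}$ and $v$. ∎

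**Many threads are needed.** A run that reaches $\bot$ contains a message $\langle0,0\rangle$. For this message, equality in Lemma 7 is automatic. So every $v\in L_r$ is the abstract view of a $\tau_m$-message. By Lemma 6, at least $(m+1)|L_r|$ messages carry one of the values $\tau_j$. Each thread writes at most one such message.

**The error is reachable.** Run the distinguished threads first. From then on, place every environment store above all earlier stores in its slot.

Let $p$ be a prefix, of length $i$ and sum $c$, of a vector in $L_r$. We show by downward induction on $i$ that fresh threads can send $\langle i,c\rangle$ with an abstract view beginning with $p$. For $i<k$ this message will lie in the last slot of $x_k$.

For $i=k$, choose a variable on which $p$ is odd. One exists because $r$ is proper. A generator reaches abstract view exactly $p$. It and $m$ relays send their values in the corresponding slot of that variable.

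Now let $p$ have length $i-1$ and sum $c$. The numbers $a$ handled by collector $(i-1,c)$ are exactly those for which $(p,a)$ is a prefix of a vector in $L_r$. Produce the messages for these prefixes in increasing order of $a$. Then run the collector.

Before it receives the message for $a$, its first $i$ coordinates are at most $(p,a)$. Hence its view on the variable of that message is not beyond the slot of the message. If it is in the same slot, it stems from a message for a smaller $a$, because a test always moves past its own store. That timestamp was created earlier and is therefore smaller. So the load is enabled.

After the load, coordinate $i$ equals $a$, and the test succeeds. At the end, the collector sends its value in the last slot of $x_k$, leaving its first $i-1$ coordinates equal to $p$.

For the empty prefix, the collector reaches $\bot$. This proves Lemma 4. ∎

## 5 Limits of Infinite Supply II: Undecidability below the Cutoff

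The *instance problem* takes a system in $\mathsf{env}(\mathsf{nocas})$ and a number $N$. It asks whether the instance with $N$ threads is unsafe. We use the following result. The constants come from the reduction in [5, Section 3], whose threads and locations do not depend on the input.

**Theorem 8 (Conrado and Pavlogiannis [5, Theorem 1.1]).** *There are constants $p$ and $k_0$ for which the following is undecidable. Given CAS-free programs $A_1,\dots,A_p$ over $k_0$ variables, each run by one thread and each with a final state, does some RA run bring all threads to their final states?*

**Theorem 9.** *On inputs with $N\ge nW_k$, the instance problem is in PSPACE. For every fixed $k\ge k_0$ and every unbounded computable $g:\mathbb N\to\mathbb N$, it is undecidable on inputs with $k$ variables and $N\ge nW_k-g(n)$.*

*Proof.* If $N\ge nW_k$, then by Theorem 2 the instance is unsafe exactly when the parameterized system is. This is in PSPACE by [8].

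For the second claim, take $A_1,\dots,A_p$ as in Theorem 8. Take $\mathcal B_m$ with all $T_i=0$ and $r=\lceil k/2\rceil$. Replace every value in the $A_i$ by a fresh copy, additionally letting loads that could read an initial message read 0. Now neither side stores 0, and their nonzero values are disjoint.

A thread of the new program chooses one of $p+1$ roles.

- In role $i\le p$, it runs $A_i$. From the final state it may store a fresh value $\mathsf{done}_i$ to $x_1$ and stop.
- In the last role, it runs $\mathcal B_m$. From the former error state it loads $\mathsf{done}_1,\dots,\mathsf{done}_p$ from $x_1$ and enters $\bot$.

Set $N=\mu(\mathcal B_m)+p$. This number is computable: $\mathcal B_m$ is unsafe and loop-free, and each of its instances has finitely many runs up to renumbering of timestamps.

Suppose the $A_i$ can all finish. Execute an error run of $\mathcal B_m$ with $\mu(\mathcal B_m)$ threads. Then execute the run of the $A_i$, with its nonzero timestamps shifted above those already used. Store the values $\mathsf{done}_i$ on top, in order. The waiting thread loads them and reaches $\bot$.

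Conversely, suppose $N$ threads reach $\bot$. The two sides read each other's messages only in the final loads, and no store follows those loads. Each side therefore projects to a run of its own. The last role takes at least $\mu(\mathcal B_m)$ threads, and each other role takes at least one. So each $A_i$ is run by exactly one thread, and all of them finish.

The new program has $n=m+s$ states, where $s$ does not depend on $m$. By Lemma 4, $N\ge mW_k=nW_k-sW_k$. It suffices to search for an $m$ with $g(m+s)\ge sW_k$. ∎

In particular, $\mu$ is not computable on $\mathsf{env}(\mathsf{nocas})$, although its finiteness is decidable and its finite values are at most $nW_k$.

## 6 Limits of Infinite Supply III: EXPTIME-Completeness with Join

In this section there are no distinguished threads. The program has a set of *final* states, which includes $\bot$, and these have no outgoing transitions. A run is *joined* if every thread of the instance ends in a final state. Safety with Join asks whether some instance has a joined run with a thread in $\bot$.

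**Theorem 10.** *Safety with Join for $\mathsf{env}(\mathsf{nocas})$ is EXPTIME-complete. For a program $P$ it can be solved in time $2^{O(k)}\cdot\mathrm{poly}(|P|)$. It is EXPTIME-hard already for loop-free programs over $\{0,1\}$ that store only the value 1.*

### 6.1 The Construction

We reduce from acceptance by polynomial-space alternating Turing machines, which is EXPTIME-complete [4]. The machine works on cells $1,\dots,s$ over $\{0,1\}$, and all computations from its initial configuration are finite. An existential configuration accepts if some successor accepts. A universal one accepts if all its successors do.

Each thread represents one configuration. It announces itself *before* checking that configuration. The join ensures that the check is nevertheless carried out.

**Shared variables.** A *request* $e=(h,b,q',h')$ says: write $b$ into cell $h$, and continue in state $q'$ with the head at $h'$. Let $\mathrm{Req}(q,h,c)$ be the set of requests given by the machine's transitions in state $q$, with the head at $h$ reading $c$.

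There are variables $y_{e,0},y_{e,1}$ for each request and $z_{i,0},z_{i,1}$ for each cell. Define

$$\mathsf{set}(i,b)=\mathsf{store}(z_{i,b},1),\qquad \mathsf{is}(i,b)=\mathsf{load}(z_{i,1-b},0).$$

**Worker.** A worker chooses a request $e=(h,b,q',h')$ and a parity $\pi\in\{0,1\}$. It then does the following.

1. For every cell $i\ne h$, choose a bit $b_i$ and execute $\mathsf{set}(i,b_i)$.
2. Execute $\mathsf{store}(y_{e,\pi},1)$.
3. Execute $\mathsf{set}(h,b)$.
4. Choose $c$ and execute $\mathsf{is}(h',c)$. Execute $\mathsf{load}(y_{e',1-\pi},1)$ for one $e'\in\mathrm{Req}(q',h',c)$ if $q'$ is existential, and for all of them if $q'$ is universal.
5. For every cell $i$, execute $\mathsf{is}(i,0)$ or $\mathsf{is}(i,1)$. Enter a final state other than $\bot$.

**Root.** A root sets all cells according to the initial configuration. It executes steps 4 and 5 with the initial state and head position and with $\pi=0$, but ends in $\bot$.

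Each thread chooses to be a worker or a root. The program is loop-free and of polynomial size, because it need not remember the bits $b_i$.

**Lemma 11.** *The machine accepts if and only if some instance has a joined run with a thread in $\bot$.*

*Proof.* Suppose the machine accepts. Take a finite accepting computation tree and use one thread per node, with $\pi$ the parity of its depth. First let all workers execute steps 1 and 2. Then let every thread finish, loading the announcements of its children in step 4.

The support of an announcement consists of its own variable and the tape bits that parent and child share. So a thread's view on $y_{e',1-\pi}$ is zero before it loads that variable. Also, its support never contains the opposite of one of its tape bits. Hence all loads are enabled.

Conversely, take a joined run containing a root. Assign to each thread the configuration $K$ given by its $\mathsf{set}$ instructions, its machine state and its head position. Write $K(i)$ for the bit in cell $i$.

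Before step 4, the thread's support contains $z_{i,K(i)}$ for every $i$. Step 4 therefore uses $c=K(h')$. Step 5 shows that no announcement the thread loaded has $z_{i,1-K(i)}$ in its support.

Consider the worker that wrote such an announcement for a request $e'$. Its choices in step 1 agree with $K$ outside cell $h'$. Its configuration is therefore the successor of $K$ under $e'$. Since the run is joined, this worker also completes steps 4 and 5.

So the set of assigned configurations contains the initial one, a successor of each existential member, and all successors of each universal member. By induction on the length of the longest remaining computation, each of its reachable members accepts. ∎

### 6.2 A Simplified Semantics for Joined Runs

For the upper bound we must decide which providers can terminate. Timestamps now matter. Consider the choice between

$$\mathsf{store}(x,1);\mathsf{load}(x,2)\qquad\text{and}\qquad\mathsf{store}(x,2);\mathsf{load}(x,1).$$

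Either branch can finish, but the thread whose store has the largest timestamp cannot.

A *supply* is a pair $\sigma=(\delta,S)$. Here $\delta$ is a transition from a state $p$ to a state $q$ labelled $\mathsf{store}(x,d)$, and $S$ is a set of variables containing $x$. It describes a store whose message has support $S$.

Let $F$ be a set of supplies. A *path over $F$* follows the program while maintaining a set of variables.

- A $\mathsf{skip}$ leaves the set unchanged, and a store to $x$ adds $x$.
- A $\mathsf{load}(x,0)$ may use the initial message if $x$ is not in the set.
- A $\mathsf{load}(x,d)$ may use a supply in $F$ that stores $d$ to $x$. This adds the set of that supply.

An *entry* of $\sigma$ is a path from $(q_0,\emptyset)$ to some $(p,S')$ with $S'\cup\{x\}=S$. An *exit* of $\sigma$ is a path from $(q,S)$ to a final state. Among the accesses to $x$ on an exit, the *leading loads* are the longest initial sequence of loads that use $\sigma$ itself.

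**Lemma 12.** *Some instance has a joined run with a thread in $\bot$ if and only if some set $F$ of supplies satisfies the following.*

- **(E)** *$F$ can be enumerated so that each supply has an entry over the earlier ones.*
- **(X)** *There is a linear order $\prec$ on $F$ such that every $\sigma\in F$, storing to $x$ say, has an exit over $F$ in which each non-leading load of $x$ uses a supply $\sigma'\succ\sigma$.*
- **(G)** *Some path over $F$ leads from $(q_0,\emptyset)$ to $\bot$.*

*Proof.* Given the run, let $F$ consist of the supplies of its stores. Enumerating them by first occurrence gives (E). The thread in $\bot$ gives (G).

For (X), choose for each supply the occurrence with the largest timestamp. Order the supplies by these timestamps, breaking ties arbitrarily. The remaining steps of the chosen writer form an exit. Its accesses to $x$ have nondecreasing timestamps. Those that reread the chosen message come first. Every other load of $x$ has a larger timestamp, and so uses a larger supply.

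For the converse, let $F$ satisfy the three conditions. A *provider* of $\sigma=(\delta,S)$ is a thread paused just after $\delta$, with support contained in $S$. We build the run in three phases.

*Phase 1: entries.* Call $(q,S)$ *ready* if, for some $b<1$, an unused thread running alone can reach $q$ with a view that is at most $b$ on $S$ and zero elsewhere. Readiness persists by Lemma 1, and $(q_0,\emptyset)$ is ready.

Follow the entries in the order given by (E). A skip, a store, or a load of an initial message takes a ready pair to a ready pair. For a load using an earlier supply, the endpoint of that supply's entry is already ready. Add a provider for it whose final store lies below 1 and above the bounds $b$ of both pairs. The pair after the load is then ready.

At the end of this phase, we can add a provider for any supply in $F$ at any unused timestamp $t\ge1$. Its view on all other variables is below 1.

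*Phase 2: messages for the exits.* Write $F=\{\sigma_1\prec\dots\prec\sigma_f\}$. Let $\pi_a$ be the exit of $\sigma_a$ from (X), and let $\pi_0$ be the path from (G). Choose $\ell$ greater than the lengths of all these paths. To an access at position $j\ge1$ of $\pi_a$, assign the interval

$$I(a,j)=\Bigl(\beta+\frac j\ell,\ \beta+\frac{j+1}\ell\Bigr),\qquad
\beta=\begin{cases}a+1&\text{if }a\ge1\text{ and the access is to the variable of }\sigma_a,\\ 1&\text{otherwise.}\end{cases}$$

Add a *main* provider of each $\sigma_a$ at timestamp $a+1$. For every non-leading load of a supply at position $j$ of $\pi_a$, add a provider of that supply at an unused timestamp in $I(a,j)$. All loads on $\pi_0$ count as non-leading.

Every provider of $\sigma_a$ has made its last store at a timestamp at most $a+1$. This is clear for providers from Phase 1, for the main provider, and for those with $\beta=1$. Any other provider was added for the exit of some $\sigma_{a'}$ on the same variable. Then $a'<a$ by (X), so its timestamp is below $a'+2\le a+1$.

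*Phase 3: termination.* Every provider of $\sigma_a$ now follows $\pi_a$, and one fresh thread follows $\pi_0$. Leading loads read the message of the main provider. Other loads of supplies read the message prepared for their position. A store at position $j$ takes an unused timestamp in $I(a,j)$. All providers of one supply share the prepared messages, so no further threads are needed.

We check that these steps are enabled. A thread's support stays within the set on its path, so its loads of initial messages are enabled. Every other message it loads has a view below 1 outside its own variable. Thus, before any other access to a variable, the thread's view on that variable is either below 1 or the timestamp of its previous access to it.

On the variable of $\sigma_a$, the thread starts at a timestamp at most $a+1$. It performs the leading loads at $a+1$ and then moves through increasing intervals above $a+1$. On every other variable, and throughout $\pi_0$, it starts below 1 and moves through increasing intervals within $(1,2)$.

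So all threads terminate, and one of them ends in $\bot$. ∎

### 6.3 EXPTIME-Membership: Proof of Theorem 10

For a set $F$ of supplies, compute two subsets by saturation from the empty set.

- For $\Phi(F)$, add $\sigma\in F$ if it has an entry over the supplies already added.
- For $\Psi(F)$, add $\sigma\in F$ if it has an exit over $F$ in which the non-leading loads of its variable use supplies already added.

Both operators are monotone. Condition (E) says that $\Phi(F)=F$. Condition (X) says that $\Psi(F)=F$, with $\prec$ the reverse of the order of addition.

Start with all supplies and repeat $F:=\Phi(F)\cap\Psi(F)$ until nothing changes. The result satisfies (E) and (X). By monotonicity it contains every set that does. Since (G) is monotone as well, it suffices to test (G) on this set.

There are at most $2^k|P|$ supplies. Each test is a reachability query on pairs of a state and a set of variables, with one more bit to track the leading loads. The total time is $2^{O(k)}\cdot\mathrm{poly}(|P|)$. Together with Lemma 11, this proves Theorem 10. ∎

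## 7 Conclusion

For identical CAS-free threads under RA, the parameterized answer is exact once there are $\binom{k}{\lfloor k/2\rfloor}$ threads per local state, and no smaller coefficient suffices. For large enough $k$, individual instances are undecidable just below this cutoff. Requiring all threads to terminate keeps the parameterized problem decidable, but raises it from PSPACE-complete to EXPTIME-complete.

Several questions remain. We have not determined the exact coefficient when distinguished threads write and $4\mid H$, or the cutoff in the presence of a looping leader. Our algorithm for joins does not cover distinguished threads. Finally, although the least number of threads exposing an error cannot be computed, we do not know whether it can be approximated within a constant factor.
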